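# Personalized Multi-Agent Average Reward TD-Learning: A Short Convergence Proof via One Quadratic Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Wang, Yang and Su for PMAAR-TD, a single-timescale TD method in which heterogeneous agents learn a common subspace and individual heads. The proof uses one quadratic potential. The projection of the heads cannot increase it, and the head and subspace updates combine into a single negative drift, so no coupled recursions arise. We obtain the rate $O(1/(K\sqrt T)+\log T/T)$ without the polylogarithmic factor of the original statement.

We also observe that the original condition on the number of agents $K$ is incompatible with the original standing assumptions. We therefore prove an inequality that holds without this condition. The original theorem follows from it, and so does a warm-start theorem whose hypotheses can be met.

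## 1 Introduction

Agents that evaluate one policy in different environments have different value functions, but the weight vectors of these functions may lie in a common low-dimensional subspace. Wang, Yang and Su (2026a) designed PMAAR-TD to exploit this structure. Their main theorem bounds its error after $T$ rounds by $\tilde O(1/(K\sqrt T))+O(\log T/T)$.

Their proof derives one recursion for the weight errors and another for the principal angle distance. Each recursion needs its own treatment of Markovian noise and of the QR step. The two are then combined by tuning six auxiliary parameters. This suggests a question.

> *Question: Can the heads and the subspace be controlled by a single recursion?*

They can, if each head is compared with the best head for the *current* subspace. Our contributions are as follows.

- We prove an error bound for every number of agents, every number of local steps and every initialization (Theorem 1). It contains one extra term, the probability that the subspace error exceeds an explicit threshold. The hypothesis of Wang et al. makes this term zero, which gives their theorem (Corollary 1). The proof, in Appendices A–E, uses no result from their paper.
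- We show that their hypothesis on $K$ is never satisfied (Remark 1). We then show that the extra term is also negligible after a warm start (Theorem 2), and we give instances to which this applies.

## 2 Related Work

**Personalization in heterogeneous environments.** The algorithm, the assumptions and the target theorem are those of Wang et al. (2026a), who build on the shared-representation model of Collins et al. (2021). Two of their observations reappear here with shorter proofs: the QR step is a second-order perturbation, and the weight error dominates the subspace error. Their actor-critic sequel (Wang et al., 2026b) also uses separate recursions for the two errors. Xiong et al. (2025) analyze a two-timescale method. Labbi et al. (2026) analyze a different personalized method, with i.i.d. samples and no learned subspace.

**Proof techniques.** Correcting a Lyapunov function by a solution of the Poisson equation is classical (Benveniste et al., 1990; Kushner and Yin, 2003). Our corrector has the same form as that of Liu et al. (2026). Measuring error in the factors, so that the remainder in the drift has higher order, is familiar from low-rank matrix recovery (Tu et al., 2016). For QR as a retraction, see Absil et al. (2008). What we add is the potential (4) and the drift identity (9).

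## 3 Problem Setup and Preliminaries

**Agents.** There are $K$ independent agents. They share a state space, a policy $\pi$ and a reward function with $|R|\le U_r$, and each has its own transition kernel. Under $\pi$, agent $k$ has stationary distribution $\mu^k$, average reward $J^k$ and differential value function $V^k$. These satisfy the Bellman equation
$$V^k(s)=\mathbb E\big[R(s,a)-J^k+V^k(s')\mid s\big].$$

**Common structure.** For a known feature map $\phi$ with values in $\mathbb R^d$,
$$V^k(s)=\phi(s)^\top z^k,\qquad z^k=B^*\omega^{k,*},\qquad \|\omega^{k,*}\|\le U_\omega .$$
Here $B^*\in\mathbb R^{d\times r}$ has orthonormal columns, and the vectors $z^k$ span its range. We write $P^*=B^*B^{*\top}$, and $B^*_\perp$ for an orthonormal basis of the orthogonal complement.

**Norms.** We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Dropping the agent index denotes the whole family, as in $v=(v^k)_{k\le K}$. We set
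$$\langle v,w\rangle_K=\frac1K\sum_{k=1}^K\langle v^k,w^k\rangle,\qquad \|v\|_K^2=\langle v,v\rangle_K.$$
Matrices, and families of matrices, act agent by agent.

## 4 Algorithm: PMAAR-TD

The algorithm starts from an orthonormal $B_0\in\mathbb R^{d\times r}$, heads with $\|\omega_0^k\|\le U_\omega$, reward estimates with $|\eta_0^k|\le U_r$, and arbitrary states. Wang et al. take $\eta_0^k=0$.

In round $t$, agent $k$ takes $L$ steps from $s_t^k=s_{t,0}^k$ to $s_{t+1}^k=s_{t,L}^k$ and collects rewards $r_{t,0}^k,\dots,r_{t,L-1}^k$. It forms
$$g_t^k=\frac1L\Big(\sum_{\ell<L}(r_{t,\ell}^k-\eta_t^k)+\big(\phi(s_{t+1}^k)-\phi(s_t^k)\big)^\top B_t\omega_t^k\Big)\phi(s_t^k).$$
Let $P_t=B_tB_t^\top$ and $P_{t,\perp}=I-P_t$, and let $\Pi$ be the projection onto the ball of radius $U_\omega$. The updates are
$$
\begin{aligned}
\omega_{t+1}^k&=\Pi\big(\omega_t^k+\beta B_t^\top g_t^k\big),\\
B_{t+1}\Gamma_{t+1}&=B_t+Q_t,\qquad Q_t=\frac\zeta K\sum_{k}P_{t,\perp}\,g_t^k(\omega_t^k)^\top,\\
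\eta_{t+1}^k&=(1-\gamma)\eta_t^k+\frac\gamma L\sum_{\ell<L}r_{t,\ell}^k .
\end{aligned}
$$
The second line is the QR decomposition, so $\Gamma_{t+1}$ is upper triangular with positive diagonal. For a horizon $T\ge2$, we use the stepsizes of the original theorem:
$$\zeta=\frac{4r}{\lambda\alpha\sqrt T},\qquad \beta=c\zeta,\qquad \frac{\alpha}{4r}\le c\le\frac{\alpha}{2r},\qquad \gamma=\frac{\log T}{2T}.\tag{1}$$
The parameters $\lambda$ and $\alpha$ are defined next.

## 5 Convergence Analysis

The four assumptions of Wang et al. (2026a) are in force throughout. We state the first in the quadratic form in which they use it.

**Assumption 1 (Exploration).** Let $A^k=\mathbb E\big[\phi(s^{(0)})(\phi(s^{(L)})-\phi(s^{(0)}))^\top\big]$, where agent $k$'s chain starts from $s^{(0)}\sim\mu^k$. For some $\lambda>0$, we have $v^\top A^kv\le-L\lambda\|v\|^2$ for all $v$ and $k$.

**Assumption 2 (Uniform ergodicity).** There are $C_{\rm mix}$ and $\rho\in(0,1)$ such that, from any state, the law of agent $k$'s state after $n$ steps is within $C_{\rm mix}\rho^n$ of $\mu^k$ in total variation.

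**Assumption 3 (Bounded features).** $\|\phi(s)\|\le1$ for all $s$.

**Assumption 4 (Coverage).** The smallest nonzero eigenvalue of $\frac1K\sum_kz^k(z^k)^\top$ is at least $\alpha>0$.

These assumptions give
$$\lambda L\le\|A^k\|\le2,\qquad c\le\alpha\le U_\omega^2.\tag{2}$$
The letter $C$ denotes constants that depend only on $U_r,U_\omega,r,\alpha,C_{\rm mix},\rho$. In particular, they do not depend on $K,L,T,d,\lambda$.

### 5.1 Main Convergence Results

The errors to be controlled are
$$x_t^k=B_t\omega_t^k-z^k,\qquad m_t=B_\perp^{*\top}B_t,\qquad y_t^k=\eta_t^k-J^k .$$
We also use the sine of the largest principal angle, together with a threshold for it:
$$\theta_t=\|P_{t,\perp}P^*\|\le1,\qquad \theta_*=\frac{c\lambda L}{8(c+U_\omega^2)}.\tag{3}$$
The head that minimizes $\|B_t\omega-z^k\|$ is $B_t^\top z^k$. This leads to the potential
$$\boxed{\ \Phi_t=\|u_t\|_K^2+c\|m_t\|_F^2,\qquad u_t^k=\omega_t^k-B_t^\top z^k.\ }\tag{4}$$
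It is a quadratic form in $(B_t,\omega_t)$, and its weight $c$ is the stepsize ratio $\beta/\zeta$.

**Lemma 1 (Comparison).** We have $c\theta_t^2\le\Phi_t\le\|x_t\|_K^2\le C\Phi_t$.

**Lemma 2 (One-step expansion).** Suppose $\zeta\le1$. There is a family $w_t$, determined by $(B_t,\omega_t)$, such that
$$\Phi_{t+1}\le\Phi_t+2\zeta\langle w_t,g_t\rangle_K+C\zeta^2\|g_t\|_K^2$$
and
$$\|w_t-cx_t\|_K\le(c+U_\omega^2)\,\theta_t\|x_t\|_K .$$
Moreover, $\Phi_t$, $x_t^k$ and $w_t^k$ are bounded by $C$ and change by at most $C\zeta$ in one round.

Up to a relative error of order $\theta_t$, the first-order term is $2\beta\langle x_t,g_t\rangle_K$, as in single-agent TD. Assumption 1 therefore applies to it directly.

Let $h=1/\sqrt T$, and let $\mathbb E_t$ denote expectation given the history up to the start of round $t$.

**Lemma 3 (Drift).** Suppose $\zeta\le1$. There is an adapted process $\Psi_t$ with $|\Psi_t-\Phi_t|\le C\zeta/L$ such that
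$$\mathbb E_t\Psi_{t+1}\le(1-h)\Psi_t+\frac{C_0h}{\lambda^2}\Big(\frac hL+\|y_t\|_K^2+\mathbf 1\{\theta_t>\theta_*\}\Big),$$
where $C_0$ is a constant of the same kind as $C$.

**Lemma 4 (Reward error).** We have $\mathbb E\|y_t\|_K^2\le C(e^{-2\gamma t}+\gamma)$.

**Theorem 1 (Convergence).** Use the stepsizes (1), and let $p_T=\max_{t<T}\mathbb P(\theta_t>\theta_*)$. For all $K,L\ge1$, $T\ge2$ and $\kappa\ge0$,
$$\mathcal V_T:=\mathbb E\big[\|x_T\|_K^2+\kappa\|m_T\|_F^2\big]\le\frac{C(1+\kappa)}{\lambda^2}\Big(\frac1{L\sqrt T}+\frac{\log T}T+p_T\Big).$$

**Corollary 1 (The main theorem of Wang et al., 2026a).** Suppose in addition that
$$L=K,\qquad \max\Big\{\frac{30}{\lambda K},\frac{120U_\omega^4}{\lambda K}\Big\}\le\frac\alpha{2r}.\tag{5}$$
Then, from any initialization and for all $T\ge2$ and $\kappa\ge0$,
$$\mathcal V_T\le\frac{C(1+\kappa)}{\lambda^2}\Big(\frac1{K\sqrt T}+\frac{\log T}T\Big).$$

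*Proof.* The maximum in (5) is at least the geometric mean $60U_\omega^2/(\lambda L)$, and $\alpha/(2r)\le2c$. Hence $c\lambda L\ge30U_\omega^2$. Since $c\le U_\omega^2$, we get $\theta_*\ge30/16>1$, so $p_T=0$. ∎

The original statement takes $\kappa=\Theta(1)$ above a specified bound, takes $K$ and $T$ sufficiently large, and allows polylogarithmic factors in the first term. Corollary 1 needs none of these provisions. Wang et al. write their Lyapunov function with an expectation conditioned on an earlier round, and then iterate it as a numerical sequence. We accordingly bound its mean, which is $\mathcal V_T$. Their sequel uses total expectations as well.

**Remark 1 (Condition (5) cannot be met).** We have just seen that (5) forces $c\lambda L\ge30U_\omega^2$, whereas (2) gives $c\lambda L\le2U_\omega^2$. Read literally, the original theorem is thus vacuously true, however its expectations are interpreted. Theorem 1 does not assume (5) and does not rest on this contradiction. The next result obtains the same rate from it under a satisfiable hypothesis.

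**Theorem 2 (Warm start).** Fix a problem instance, any $K,L\ge1$, a ratio $c$ as in (1), and an initialization with
$$\Phi_0+C_0\lambda^{-2}\|y_0\|_K^2<c\,\theta_*^2.\tag{6}$$
Then $p_T\le1/T$ for all sufficiently large $T$, and hence
$$\mathcal V_T\le\frac{C(1+\kappa)}{\lambda^2}\Big(\frac1{L\sqrt T}+\frac{\log T}T\Big).$$

**Example.** Take the states $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, with $\phi(s)=s$ and $R(s,a)=e_1^\top s$. Agent $k$ stays in place with probability $q_k\in[0,\frac12]$, and otherwise draws a uniform state. Then
$$J^k=0,\qquad z^k=\frac{e_1}{1-q_k},\qquad A^k=-\frac{1-q_k^L}2I .$$
Assumptions 1–4 hold for every $K$ and $L$, with $r=\alpha=1$, $U_\omega=2$ and $\lambda=1/(4L)$. With $\eta_0^k=0$, condition (6) holds in a neighborhood of the solution.

## 6 Conclusion and Discussions

The potential (4) reduces the analysis of PMAAR-TD to expanding a square and adding one Poisson corrector. Two limitations remain.

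First, the drift cannot be negative everywhere. In the example, the point $B=e_2$, $\omega^k=\eta^k=0$ is an equilibrium of the averaged updates and has nonzero error. A guarantee from an arbitrary start would require a study of such equilibria.

Second, our bound contains the factor $\lambda^{-2}$, as does the final estimate in the appendix of Wang et al. (2026a). Since $\lambda\le2/L$, the factor $1/K$ obtained by taking $L=K$ does not by itself establish a speedup as $K$ grows.

# Appendices

## A Notations and Preliminaries

We omit the index $t$ when it is clear. The updates preserve $\|\omega_t^k\|\le U_\omega$ and $|\eta_t^k|\le U_r$. Hence $x_t^k$, $u_t^k$, $y_t^k$ and $g_t^k$ are bounded by $C$, and $\|m_t\|_F^2\le r$. Define
$$\varepsilon_t^k=\sum_{\ell<L}\big(r_{t,\ell}^k-J^k+V^k(s_{t,\ell+1}^k)-V^k(s_{t,\ell}^k)\big).$$
By the Bellman equation, the summands are bounded martingale differences. Therefore $\mathbb E_t\varepsilon_t^k=0$ and $\mathbb E_t(\varepsilon_t^k)^2\le CL$.

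Substituting $B_t\omega_t^k=z^k+x_t^k$ in the definition of $g_t^k$ gives
$$g_t^k=\frac1L\Big(\varepsilon_t^k+\big(\phi(s_{t+1}^k)-\phi(s_t^k)\big)^\top x_t^k\Big)\phi(s_t^k)-y_t^k\phi(s_t^k).$$
Let $\hat A^k(s)=\phi(s)\big(\mathbb E[\phi(s_{t+1}^k)\mid s_t^k=s]-\phi(s)\big)^\top$. This matrix has norm at most $2$, and its mean under $\mu^k$ is $A^k$. We obtain
$$\mathbb E_tg_t^k=\frac1L\hat A^k(s_t^k)x_t^k-y_t^k\phi(s_t^k),\qquad \mathbb E_t\|g_t\|_K^2\le C\Big(\frac1L+\|y_t\|_K^2\Big).\tag{7}$$

## B Bounds on the Potential

### B.1 Proof of Lemma 1

The decomposition $x^k=Bu^k-P_\perp z^k$ is orthogonal, so
$$\|x\|_K^2=\|u\|_K^2+\|P_\perp z\|_K^2.$$
Also $\|P_\perp B^*\|_F^2=r-\|B^\top B^*\|_F^2=\|m\|_F^2$, which gives $\theta_t\le\|m\|_F$.

The eigenvalues of $\frac1K\sum_k\omega^{k,*}(\omega^{k,*})^\top$ lie in $[\alpha,U_\omega^2]$. Since $P_\perp z^k=P_\perp B^*\omega^{k,*}$, it follows that
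$$\alpha\|m\|_F^2\le\|P_\perp z\|_K^2\le U_\omega^2\|m\|_F^2 .$$
The lemma now follows from $\alpha/(4r)\le c\le\alpha$. ∎

### B.2 Proof of Lemma 2

**The QR step.** Write $\Gamma=\Gamma_{t+1}$. Since $B^\top Q=0$, we have $\Gamma^\top\Gamma=I+Q^\top Q$. Thus $\|\Gamma^{-1}\|\le1$ and
$$\Gamma^\top-\Gamma^{-1}=Q^\top Q\,\Gamma^{-1}.$$
Below the diagonal, the left side agrees with $\Gamma^\top$. On the diagonal, $|\Gamma_{ii}-1/\Gamma_{ii}|\ge|\Gamma_{ii}-1|$. Hence $\|\Gamma-I\|_F\le\|Q\|_F^2$.

Put $\Delta=B_{t+1}-B$. Then $\Delta-Q=B_{t+1}(I-\Gamma)$, and $\|Q\|_F\le\zeta U_\omega\|g\|_K\le C$. Therefore
$$\|\Delta-Q\|_F\le C\zeta^2\|g\|_K^2,\qquad\|\Delta\|_F\le C\zeta\|g\|_K.\tag{8}$$

**The projection.** The vector $B_{t+1}^\top z^k$ lies in the ball of radius $U_\omega$, and $\Pi$ is nonexpansive. Hence
$$\|u_{t+1}^k\|\le\|u^k+c\zeta B^\top g^k-\Delta^\top z^k\|.$$

**The expansion.** We also have $m_{t+1}=m+B_\perp^{*\top}\Delta$. Let $S=\frac1K\sum_kz^k(u^k)^\top$. Expand both squares in $\Phi_{t+1}$, and use (8) to bound the quadratic terms and to replace $\Delta$ by $Q$:
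$$\Phi_{t+1}\le\Phi_t+2c\zeta\langle Bu,g\rangle_K+2\big\langle c(I-P^*)B-S,\;Q\big\rangle_F+C\zeta^2\|g\|_K^2 .$$
By the definition of $Q$, the two middle terms add up to $2\zeta\langle w,g\rangle_K$, where
$$w^k=cBu^k+P_\perp\big(c(I-P^*)B-S\big)\omega^k .$$
Now $Bu^k=Px^k$, $(I-P^*)B\omega^k=(I-P^*)x^k$, and $S=P^*S$. The head contributes $cPx^k$ and the subspace contributes $cP_\perp x^k$, and these add up to $cx^k$:
$$\boxed{\ w^k=cx^k-P_\perp P^*\big(cx^k+S\omega^k\big).\ }\tag{9}$$
Since $\|S\|\le U_\omega\|u\|_K\le U_\omega\|x\|_K$, this proves the bound on $\|w-cx\|_K$.

Finally, $\Phi$, $x^k$ and $w^k$ are formed from $B$, the heads and fixed bounded quantities by a fixed number of sums, products and averages. The matrix $B$, in Frobenius norm, and each head are bounded by $C$ and move by at most $C\zeta$ per round. The same therefore holds for $\Phi$, $x^k$ and $w^k$. ∎

## C Proof of Lemma 3

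**The corrector.** Define
$$H_t^k=\sum_{n\ge0}\big(\mathbb E_t\hat A^k(s_{t+n}^k)-A^k\big).$$
By Assumption 2, the $n$-th term has norm at most $4C_{\rm mix}\rho^{nL}$, so $\|H_t^k\|\le C$. By the tower property,
$$\mathbb E_tH_{t+1}^k=H_t^k-\big(\hat A^k(s_t^k)-A^k\big).\tag{10}$$
Set
$$\Psi_t=\Phi_t+\frac{2\zeta}L\langle w_t,H_tx_t\rangle_K .$$
Then $|\Psi_t-\Phi_t|\le C\zeta/L$.

By Lemma 2, replacing $(w_{t+1},x_{t+1})$ by $(w_t,x_t)$ in the corrector at time $t+1$ costs at most $C\zeta^2/L$. Combine this with the expansion in Lemma 2 and with (7) and (10). The terms containing $\hat A$ cancel, leaving
$$\mathbb E_t\Psi_{t+1}\le\Psi_t+\frac{2\zeta}L\langle w,Ax\rangle_K+2\zeta\|w\|_K\|y\|_K+C\zeta^2\Big(\frac1L+\|y\|_K^2\Big).\tag{11}$$

**The negative drift.** Assumption 1, Lemma 2 and $\|A^k\|\le2$ give
$$
\begin{aligned}
\frac{2\zeta}L\langle w,Ax\rangle_K&\le-2c\lambda\zeta\|x\|_K^2+\frac{4\zeta}L(c+U_\omega^2)\theta_t\|x\|_K^2\\
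&\le-\frac32c\lambda\zeta\|x\|_K^2+C\zeta\,\mathbf 1\{\theta_t>\theta_*\},
\end{aligned}
$$
where the second line uses (3). Since $\|w\|_K\le C\|x\|_K$, Young's inequality gives
$$2\zeta\|w\|_K\|y\|_K\le\frac12c\lambda\zeta\|x\|_K^2+\frac{C\zeta}\lambda\|y\|_K^2 .$$
By (1) we have $c\lambda\zeta\ge h$. So by Lemma 1, the remaining drift satisfies
$$-c\lambda\zeta\|x\|_K^2\le-h\Phi_t\le-h\Psi_t+Ch\zeta/L .$$
Insert these three bounds in (11). The lemma follows from $\zeta\le Ch/\lambda$, $h\le1$ and $\lambda\le2$. ∎

## D Proof of Lemma 4

The reward update can be written as
$$y_{t+1}^k=(1-\gamma)y_t^k+\frac\gamma L\big(\varepsilon_t^k+V^k(s_t^k)-V^k(s_{t+1}^k)\big).$$
Unroll this recursion. The weights $(1-\gamma)^{t-1-j}$ increase in $j$ and are at most $1$. Summation by parts therefore bounds the total contribution of the $V^k$ terms by $2\gamma U_\omega$. Thus
$$\big|y_t^k-(1-\gamma)^ty_0^k-N_t^k\big|\le2\gamma U_\omega,\qquad N_t^k=\frac\gamma L\sum_{j<t}(1-\gamma)^{t-1-j}\varepsilon_j^k.\tag{12}$$
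Martingale differences are orthogonal, so $\mathbb E(N_t^k)^2\le C\gamma/L$. Squaring, taking expectations and averaging over $k$ proves the lemma. ∎

## E Proof of Theorem 1

By Lemma 1 and (4), $\mathcal V_T\le C(1+\kappa)\,\mathbb E\Phi_T$. If $\zeta>1$, then $\lambda^2T\le C$, and the theorem follows from $\Phi_T\le C$.

Suppose $\zeta\le1$. Take expectations in Lemma 3, unroll, and apply Lemma 4:
$$\mathbb E\Phi_T\le Ce^{-hT}+\frac{C\zeta}L+\frac C{\lambda^2}\Big(\frac hL+p_T+\gamma+h\sum_{j<T}e^{-hj}e^{-2\gamma(T-1-j)}\Big).$$
Since $\log T\le\frac34\sqrt T$, we have $e^{-hT}\le1/T$ and $2\gamma\le\frac34h$. The last term in the parentheses is therefore at most
$$e^{-2\gamma(T-1)}\,\frac h{1-e^{-h/4}}\le\frac CT .$$
Using $\zeta\le Ch/\lambda$ and $\lambda\le2$ once more, we conclude that
$$\mathbb E\Phi_T\le\frac C{\lambda^2}\Big(\frac1{L\sqrt T}+\frac{\log T}T+p_T\Big).\qquad∎$$

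If the initial heads lie outside the ball of radius $U_\omega$, they enter it after one round, and the same proof applies by unrolling from $t=1$.

## F Proof of Theorem 2

We use the Azuma–Hoeffding inequality (Azuma, 1967): if martingale differences satisfy $|D_j|\le b_j$ for constants $b_j$, then
$$\mathbb P\Big(\Big|\sum_jD_j\Big|>v\Big)\le2\exp\Big(-\frac{v^2}{2\sum_jb_j^2}\Big).$$
In this appendix, asymptotic notation refers to $T\to\infty$ with everything else fixed. It is uniform in $t\le T$ and in the sample path. In particular, $\zeta\le1$ for large $T$.

Define
$$N_t^0=\sum_{j<t}(1-h)^{t-1-j}\big(\Psi_{j+1}-\mathbb E_j\Psi_{j+1}\big).$$
By Lemmas 2 and 3, $|\Psi_{j+1}-\Psi_j|=O(h)$. So for each fixed $t$, the sum $N_t^0$ has $\sum_jb_j^2=O(h)$. Each sum $N_t^k$ in (12) has $\sum_jb_j^2=O(\gamma)=O(h)$. By a union bound, the event
$$\mathcal G=\big\{|N_t^k|\le T^{-1/8}\ \text{ for all }t\le T\text{ and }0\le k\le K\big\}$$
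fails with probability at most $2(K+1)T\,e^{-\Omega(T^{1/4})}$. This is at most $1/T$ for large $T$.

On $\mathcal G$, inequality (12) gives $\|y_t\|_K^2\le\|y_0\|_K^2+o(1)$ for all $t\le T$. Suppose that on $\mathcal G$ there is a first round $t<T$ with $\theta_t>\theta_*$. The indicator in Lemma 3 vanishes in all earlier rounds. Unrolling that lemma along the sample path gives
$$\Psi_t\le(1-h)^t\Psi_0+\frac{C_0}{\lambda^2}\Big(\frac hL+\|y_0\|_K^2+o(1)\Big)+N_t^0 .$$
Together with Lemma 1 and $|\Psi-\Phi|=O(h)$, this yields
$$c\theta_*^2<\Phi_t\le\Phi_0+C_0\lambda^{-2}\|y_0\|_K^2+o(1),$$
which contradicts (6) for large $T$. Hence $p_T\le\mathbb P(\mathcal G^c)\le1/T$, and Theorem 1 gives the stated rate. ∎
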